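# Stable Canonicalization in High Dimension: A Square-Root Law, Unavoidable Ambiguity, and Sharp Trade-offs for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A topological obstruction forces a canonicalizer to fail somewhere, but a Lipschitz relaxation can often confine the failure to a thin layer. We show that on Gaussian data this requires a Lipschitz budget that grows with the dimension, and we determine the growth for the standard symmetries. For any compact orthogonal group and standard Gaussian input, an obstruction of size $\rho$ on a $k$-dimensional family of orbits forces every invariant $L$-Lipschitz map to have expected orbit error at least $\rho/2-(L+2)\sqrt k$, minus an explicit fluctuation term. For large $n$, the budget needed for small relative error is $\Theta(\sqrt{n/d})$ for rotations of $n\ge Cd$ points in $\mathbb R^d$. Up to powers of $\log n$, it is $\sqrt n$ for cyclic shifts of $n$ samples, $\sqrt d$ for permutations of $n$ points in dimension $d\ge C\log n$, and $\sqrt n$ for weighted graphs on $n$ vertices. For signs and planar rotations we find the whole error curve to within an additive 4. For centered Gaussian point clouds with any covariance between the points, we find the optimal error under $O(d)$ and $SO(d)$ up to factors depending only on $d$, for all $L\ge L_0(d)$. The lower bounds follow from a sharp equivariant waist inequality, which we prove by Morse theory.

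## 1 Introduction

A canonicalizer replaces each input by a distinguished point of its orbit, so that any network applied afterwards is invariant. For most actions used in learning, no such choice is continuous (Dym et al., 2024). Anonymous (2026) asked what this costs on a population. For a free finite action on a fixed compact connected manifold, with density bounded above and below, they proved that the best invariant $L$-Lipschitz map has expected orbit error $\Theta(1/L)$. The error is paid near a cut, on a layer whose mass vanishes as $L$ grows.

This leaves open the question that decides whether the method is usable: how large must $L$ be before the layer is thin? The constants in that rate depend on the manifold and the group, while the inputs of interest have thousands of coordinates. One could hope that a well-learned canonicalizer places its cut far from the data. We show that this is impossible for Gaussian populations and their Lipschitz equivariant images.

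First, we convert obstructions on $k$-dimensional families into lower bounds on the average error. The result holds for every compact orthogonal group, allows stabilizers, and has no hidden constants. For isotropic data in $\mathbb R^N$, an obstruction as large as the input forces $L\gtrsim\sqrt{N/k}$, provided a fluctuation term is small. Second, we construct canonicalizers that match this bound for rotations, and match it up to logarithms for shifts, point sets, and graphs. Third, we show that a standard Gaussian input lies, on average, within distance 2 of the ambiguity set of *any* pose selector for *any* nontrivial compact group. Fourth, for rotations of anisotropic Gaussian point clouds, we express the optimal error through two numbers read from the covariance spectrum.

Thus the cut may have measure zero and still pass close to most inputs.

## 2 Related work

Dym et al. (2024) proved the basic impossibility results and introduced continuous weighted frames. Sverdlov et al. (2026) relate the continuity of a canonicalizer to generalization. Sanchez et al. (2026) construct a point-cloud canonicalizer that is locally Lipschitz almost everywhere. The optimization problem we study is that of Anonymous (2026). They also bound the error of a relaxation by the mass near its ambiguity set, which they call occupancy. Their stated limitations include continuous groups, noncompact domains, dataset-specific constants, and multi-frame methods. Concentration of measure has been used to prove other robustness lower bounds (Fawzi et al., 2018; Bubeck and Sellke, 2021).

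Our main tool descends from the Gaussian waist inequality of Gromov (2003). The closest published statement is Theorem 4.2 of Akopyan and Karasev (2018): the zero set of an odd map to $\mathbb R^k$ has neighborhoods at least as heavy as those of a codimension-$k$ subspace. Klartag (2017) treats complex-analytic sets by centering low-rank Gaussians on them, using Eldan's stochastic localization. We borrow that use of low-rank Gaussians. Deriving connectivity from a bound on Morse indices follows Andreotti and Frankel (1959).

Our principal claims are the dimension-dependent laws in Theorems 1, 2, and 5. They rest on Theorem 4, which allows any compact Lie group and any obstruction to an equivariant map. The case $G=\{\pm1\}$ with an odd zero set is the known theorem above, and it already suffices for the lower bound in Theorem 3.

## 3 From obstruction to a dimension-dependent law

Let a compact Lie group $G$ act orthogonally on $V=\mathbb R^N$, and let $X\sim P$. For invariant $f:V\to V$ put

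$$\mathrm{err}_f(x)=\mathrm{dist}(f(x),Gx),\qquad \eta(L)=\inf_{f\text{ invariant},\ \mathrm{Lip}(f)\le L}\mathbb E\,\mathrm{err}_f(X).$$

The function $\mathrm{err}_f$ is invariant and $(L+1)$-Lipschitz. Write $\chi_k$ for the length of a standard Gaussian vector in $\mathbb R^k$, and $F_k(t)=\Pr(\chi_k\le t)$.

Call $P$ **$\Lambda$-Gaussian** if $X=T(Z)$, where $Z$ is standard Gaussian in a finite-dimensional orthogonal representation of $G$ and $T$ is equivariant and $\Lambda$-Lipschitz. Invariant Gaussians with covariance at most $\Lambda^2I$ qualify. So do invariant densities $e^{-U}$ with $\nabla^2U\succeq\Lambda^{-2}I$: the optimal transport map is $\Lambda$-Lipschitz (Caffarelli, 2000) and is equivariant by uniqueness.

We measure a group element by how far it moves the data:

$$|g|=\big(\mathbb E|gX-X|^2\big)^{1/2},\qquad \omega(x)=\max_{g\in G}\big(|g|-|gx-x|\big).$$

The fluctuation term $\omega(x)$ records how much more symmetric $x$ is than the population. For standard Gaussian data, $|g|=\|g-I\|_F$.

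A **$k$-family** is the total space $B$ of a principal $G$-bundle over a finite CW complex of dimension at most $k$. A **$\rho$-section** of $B$ is an open set $U\subset B$ that meets every orbit and satisfies

$$b\in U,\ gb\in U\quad\Longrightarrow\quad |g|<\rho .$$

It selects a representative up to accuracy $\rho$. The **size of the $k$-dimensional obstruction** is

$$\rho_k=\sup\{\rho\ge0:\text{some $k$-family has no $\rho$-section}\}.$$

This is a worst-case quantity, and the families in its definition need not resemble the data.

For an arbitrary map $C$, let $J_C(x)=\lim_{\varepsilon\to0}\operatorname{diam}\{C(y):|y-x|<\varepsilon\}$ be its jump at $x$.

**Theorem 1 (Square-root law).** *Let $P$ be $\Lambda$-Gaussian and $k\ge1$.*

*(i) For every $L\ge0$,*
$$\eta(L)\ \ge\ \tfrac12\big(\rho_k-\mathbb E\,\omega(X)\big)-(L+2)\Lambda\sqrt k .$$

*(ii) Let $C$ be any invariant map with $C(x)\in Gx$ for all $x$, and let $0<\rho<\rho_k$ and $t>0$. With probability at least $F_k(t/\Lambda)$, some $y$ with $|y-X|\le t$ has $J_C(y)\ge\rho-\omega(X)-2t$.*

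Suppose $\Lambda=1$ and $\rho_k-\mathbb E\,\omega$ is of order $\sqrt N$, the length of the input. Then relaxations need $L\gtrsim\sqrt{N/k}$, and exact canonicalizers have large jumps at distance $O(\sqrt k)$ from the input.

In the other direction, soft matching to a random template gives a bound for every group.

**Proposition 1 (General upper bound).** *Let $X$ be standard Gaussian and $w=\sup_{|x|\le1}\mathbb E\max_g\langle gx,X\rangle$. For $L>1$,*
$$\eta(L)\le2\sqrt N\Big(\frac{w\sqrt N}{L-1}\Big)^{1/2}+1 .$$

For large groups, better constructions are needed to meet Theorem 1.

**Theorem 2 (Stability thresholds).** *Let $X$ be standard Gaussian. There are absolute constants $c,C>0$ such that the following holds in each row of Table 1, under the condition in that row.*

*(i) If $L\le cL_-$, then $\eta(L)\ge\sqrt N/4$.*

*(ii) In the first four rows, for every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that $\eta(C_\delta L_+)\le\delta\sqrt N$ whenever $n\ge C_\delta$.*

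| Action | $N$ | Condition | $k$ | $L_-$ | $L_+$ |
|---|---|---|---|---|---|
| Cyclic shifts of $\mathbb R^n$ | $n$ | $n\ge C$ | $1$ | $\sqrt n$ | $\sqrt{n\log n}$ |
| $O(d)$ or $SO(d)$ on $n$ points in $\mathbb R^d$ | $nd$ | $d\ge2$, $n\ge Cd$ | $d^2$ | $\sqrt{n/d}$ | $\sqrt{n/d}$ |
| $S_n$ on $n$ points in $\mathbb R^d$ | $nd$ | $n\ge C$, $d\ge C\log n$ | $n$ | $\sqrt d$ | $\sqrt d\log n$ |
| $S_n$ on weighted graphs | $\binom n2$ | $n\ge C$ | $n$ | $\sqrt n$ | $\sqrt n\log^{5/2}n$ |
| Unitary conjugation of $n$ Hermitian $d\times d$ matrices | $nd^2$ | $d\ge2$, $n\ge C$ | $3$ | $d\sqrt n$ | not determined |

Table 1: **The budget needed for small relative error.** In every row, $L_-\asymp\sqrt{N/k}$.

The last row shows that $k$ is not a measure of the size of the group. That group has dimension $d^2-1$, yet a three-dimensional family obstructs it at full scale.

For the two simplest symmetries we obtain the whole trade-off.

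**Theorem 3 (Sharp sign and phase models).** *Let $X$ be standard Gaussian. Let $G=\{\pm1\}$ act on $\mathbb R^N$ and set $\kappa=1$, or let $G=SO(2)$ act on $N/2$ points in the plane and set $\kappa=2$. For all $N$ and $L\ge0$,*
$$\Big|\eta(L)-\mathbb E\big(\sqrt N-L\chi_\kappa\big)_+\Big|\le4 .$$

Hence $\eta(\lambda\sqrt N)/\sqrt N\to\mathbb E(1-\lambda\chi_\kappa)_+$. If $L=o(\sqrt N)$, no invariant map is asymptotically better than the zero map.

## 4 Occupancy of selector-ambiguity sets

Let $N_r(A)$ denote the closed $r$-neighborhood of $A$. All our lower bounds come from the next inequality.

**Theorem 4 (Equivariant waist inequality).** *Let $P$ be $\Lambda$-Gaussian and $k\ge1$. Let $A_1,\dots,A_p\subset V$ be closed invariant sets and $r_1,\dots,r_p>0$. If*
$$\sum_{j=1}^p\frac{P(N_{r_j}(A_j))}{F_k(r_j/\Lambda)}<1,$$
*then every $k$-family has a continuous equivariant map into $\operatorname{supp}P\setminus\bigcup_jA_j$.*

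In particular, if $A$ is closed and invariant and some $k$-family has no equivariant map into $V\setminus A$, then

$$P(N_t(A))\ge F_k(t/\Lambda)\quad(t>0),\qquad \mathbb E\,\mathrm{dist}(X,A)\le\Lambda\sqrt k. \tag{1}$$

The first bound is an equality for standard Gaussian data, $G=\{\pm1\}$, and $A$ a subspace of codimension $k$.

The proof works in the space of Gaussian measures that put little mass near the $A_j$. A slightly shrunken standard Gaussian lies in this space and is fixed by $G$, so every family maps to it. We then deform the family to lower the rank of the covariance. The critical points that could block the deformation have Morse index greater than $k$, so a $k$-dimensional family passes them. A Gaussian of rank at most $k$ in this space cannot be centered on any $A_j$, and the centers give the required map.

A **pose selector** with ambiguity set $\Sigma$ is a continuous equivariant map $V\setminus\Sigma\to G$, where $\Sigma$ is closed and invariant. For nontrivial $G$, set $\kappa(G)=1$ if $G$ is disconnected, $\kappa(G)=2$ if $G$ is connected but not simply connected, and $\kappa(G)=4$ otherwise.

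**Corollary 1 (Every selector has high occupancy).** *If $G$ is nontrivial and $P$ is $\Lambda$-Gaussian, every pose selector satisfies $P(N_t(\Sigma))\ge F_{\kappa(G)}(t/\Lambda)$ for all $t>0$.*

For example, take $SO(3)$ acting on $n$ standard Gaussian points, with $n$ large. A typical cloud has length about $\sqrt{3n}$, and its distance to the clouds with nontrivial stabilizer is about $\sqrt{2n}$. Nevertheless, for any selector, more than 98% of clouds lie within distance 3 of its ambiguity set.

A **weighted $m$-frame** with ambiguity set $\Sigma$ is a weakly continuous equivariant map from $V\setminus\Sigma$ to the probability measures on $G$ with at most $m$ atoms.

**Corollary 2 (Several frames).** *Suppose $G$ has an element of prime order greater than $m$, as it does whenever $\dim G>0$. If $P$ is $\Lambda$-Gaussian, every weighted $m$-frame satisfies $P(N_t(\Sigma))\ge F_{m(1+\dim G)}(t/\Lambda)$.*

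For $SO(2)$ on standard Gaussian data in $\mathbb C^n$, with $m\le n$, this is sharp. Equality holds for the frame that gives the phase of $z_i$ a weight proportional to $|z_i|^2$, for $i\le m$.

## 5 A data-dependent law for point clouds

Let $X\in\mathbb R^{d\times n}$ have independent centered Gaussian rows with a common $n\times n$ covariance, whose eigenvalues are $s_1^2\ge\dots\ge s_n^2$. The points may be arbitrarily correlated. Put $(m,\kappa)=(d,1)$ for $G=O(d)$ and $(m,\kappa)=(d-1,2)$ for $G=SO(d)$. Define

$$s=s_m,\qquad R=\Big(\sum_{i>m}s_i^2\Big)^{1/2}.$$

Here $s$ is the size of the last principal component needed to fix a pose, and $R$ is the size of all the remaining components together.

**Theorem 5 (Gaussian point clouds).** *For each $d\ge2$ there are $c_d,C_d,L_0>0$, depending only on $d$, such that for all $n>m$, all covariances with $R>0$, and all $L\ge L_0$,*
$$c_d\,R\min\Big\{1,\frac R{Ls}\Big\}^{\kappa}\ \le\ \eta(L)\ \le\ C_d\,R\min\Big\{1,\frac R{Ls}\Big\}^{\kappa}.$$

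The error stays of order $R$ until $L\asymp R/s$, and then decays like $L^{-\kappa}$. The upper bound aligns the top $m$ principal components by a polar decomposition, and shrinks the rest when that alignment is ill-conditioned. No learned canonicalizer improves on this rule by more than a factor depending on $d$.

## 6 Implications for design and evaluation

For the populations above, training can move an ambiguity set but cannot make it remote. Occupancy, measured in Euclidean distance, can be compared with the floor $F_\kappa(t/\Lambda)$ before a selector is blamed for it. Adding frames helps slowly. For a fixed group of positive dimension, keeping half of a standard Gaussian population at distance $\delta\sqrt N$ from ambiguity takes $m\gtrsim\delta^2N$ frames.

The cost comes from requiring the output to lie near the orbit. For signs and phases, the invariant $x\mapsto xx^*/|x|$ is bi-Lipschitz on the quotient with distortion $\sqrt2$ in every dimension (Cahill et al., 2024). By Theorem 3, an approximate canonicalizer for the same symmetry needs $L\gtrsim\sqrt N$.

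## 7 Limitations and open directions

The lower bounds require a $\Lambda$-Gaussian population. They say little when $\Lambda$ is comparable to the length of the input, as happens when the data have a strong, reliable pose cue. They concern worst-case perturbations of typical inputs, and they bound orbit error rather than prediction error. Three rows of Table 1 have logarithmic gaps, and the last has no matching upper bound. We do not know the exact limiting curve for $SO(3)$.

## 8 Conclusion

On high-dimensional Gaussian data, a topological obstruction governs typical inputs. Its size and dimension give a lower bound on the stability budget. That bound is tight for rotations of many points, and tight up to logarithms for shifts, high-dimensional point sets, and graphs. For Gaussian point clouds in a fixed spatial dimension, two spectral quantities determine the trade-off up to constants.

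## A Core proofs

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm of a vector or matrix, and $\|\cdot\|$ is the operator norm. For a group element, $|g|$ keeps its meaning from Section 3. Equivariant maps of families are continuous.

"Projection" means Euclidean nearest-point projection onto a closed convex set. It is 1-Lipschitz and commutes with the orthogonal symmetries of that set. For a standard Gaussian $Z\in\mathbb R^N$ we use $\mathbb E(|Z|-\sqrt N)^2\le1$.

### A.1 The waist inequality

*Proof of Theorem 4.* Replace $A_j$ by $T^{-1}(A_j)$ and $r_j$ by $r_j/\Lambda$. This does not increase the sum in the hypothesis, and composing with $T$ transfers the conclusion. So assume $X=Z$ is standard Gaussian in $\mathbb R^D$ and $\Lambda=1$. Put $A=\bigcup_jA_j$.

**Step 1: a space of Gaussians.** Mollify the indicators of slightly larger neighborhoods of the $A_j$ with a radial kernel, and add them with weights $1/F_k(r_j)$. This gives a smooth invariant $h\ge0$, bounded together with each of its derivatives, such that
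$$h\ge1/F_k(r_j)\ \text{ on }N_{r_j}(A_j),\qquad \mathbb E\,h(Z)<1 .$$
For $a\in\mathbb R^D$ and $M\in\mathbb R^{D\times D}$ with $\|M\|<1$, set $C=MM^\top$ and
$$\Psi(a,M)=\mathbb E\,h(a+MZ)+\varepsilon|a|^2-\varepsilon\log\det(I-C).$$
All three terms are nonnegative. The function $\Psi$ is smooth, has compact sublevel sets, and is invariant under $g(a,M)=(ga,gMg^{-1})$.

Choose $\lambda<1$ close to 1, and then $\varepsilon>0$ small, so that the fixed point $o=(0,\lambda I)$ has $\Psi(o)<1$. By Sard's theorem, fix a regular value $c\in(\Psi(o),1)$ of $\Psi$.

**Step 2: low rank keeps the center out of $A$.** Let $\tau(M)$ be the elementary symmetric polynomial of degree $k+1$ in the eigenvalues of $C$. It is a nonnegative invariant polynomial in $M$, and it vanishes exactly when $\operatorname{rank}M\le k$.

If $\tau(M)=0$, then $|MZ|$ is stochastically at most $\chi_k$. If also $a\in A_j$, then
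$$\Psi(a,M)\ge\frac{\Pr(|MZ|\le r_j)}{F_k(r_j)}\ge1>c .$$
Hence there is $\tau_0>0$ with $\tau\ge\tau_0$ on the compact set $\{\Psi\le c,\ a\in A\}$.

**Step 3: the index bound.** Since $c$ is regular and $\{\Psi\le c\}$ is compact, there is $\alpha>0$ such that $\Psi$ has no critical value in $(c-\alpha,c]$. On $\{\Psi<c\}$ define
$$\Theta=\tau+\frac{\beta}{c-\Psi},\qquad \beta=\frac{\alpha\tau_0}2 .$$
It is smooth and invariant, with compact sublevel sets. At a critical point,
$$\nabla\tau+\mu\nabla\Psi=0,\qquad \mu=\frac{\beta}{(c-\Psi)^2}>0. \tag{A.1}$$
If $\tau=0$ there, then $\nabla\tau=0$ because $\tau\ge0$. So $\nabla\Psi=0$, which gives $\Psi\le c-\alpha$ and $\Theta\le\tau_0/2$. Thus every critical point with $\Theta>\tau_0/2$ has $\operatorname{rank}M\ge k+1$.

Consider such a point. Put $\mathsf H=\mathbb E\,\nabla^2h(a+MZ)$. Gaussian integration by parts gives
$$\nabla_M\Psi=\big(\mathsf H+2\varepsilon(I-C)^{-1}\big)M,\qquad \nabla^2_a\Psi=\mathsf H+2\varepsilon I .$$
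Also $\nabla_M\tau=2\Gamma M$, where $\Gamma$ is diagonal in an eigenbasis of $C$. Its $i$th entry is the elementary symmetric polynomial of degree $k$ in the eigenvalues other than the $i$th. At least $k+1$ eigenvalues are positive, so $\Gamma\succ0$.

For nonzero $v$ in the range of $M$, equation (A.1) and $(I-C)^{-1}\succeq I$ yield
$$v^\top(\nabla_a^2\Psi)v\le v^\top\big(\mathsf H+2\varepsilon(I-C)^{-1}\big)v=-\frac2\mu\,v^\top\Gamma v<0 .$$
Since $\tau$ does not depend on $a$, (A.1) gives $\nabla_a\Psi=0$, and therefore $\nabla_a^2\Theta=\mu\nabla_a^2\Psi$. So the Hessian of $\Theta$ has at least $k+1$ negative eigenvalues.

**Step 4: deformation.** Choose regular values $t_0\in(\tau_0/2,\tau_0)$ and $t_1>\max\{t_0,\Theta(o)\}$ of $\Theta$. Put $S_i=\{\Theta\le t_i\}$.

A $C^2$-small perturbation supported in $\{t_0<\Theta<t_1\}$ makes $\Theta$ a Morse function on that region. Its critical points lie near the old ones, so all have index at least $k+1$. Hence $S_1$ is obtained from $S_0$, up to homotopy, by attaching cells of dimension at least $k+1$ (Milnor, 1963, §3). For $j\le k$, every map $(D^j,\partial D^j)\to(S_1,S_0)$ of a $j$-disk is therefore homotopic, relative to its boundary, to a map into $S_0$. The perturbation need not be invariant, since it is used only to establish this fact about the invariant pair $(S_1,S_0)$.

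Let $B$ be a $k$-family. Equivariant maps $B\to S_1$ are the sections of the associated bundle $B\times_GS_1\to B/G$. The constant map to $o$ is one such section. Over each cell of $B/G$, the bundle pair with fiber $(S_1,S_0)$ pulls back to a trivial pair. We can thus deform the section into $B\times_GS_0$ one skeleton at a time, extending each homotopy over the higher cells.

This gives an equivariant map $b\mapsto(a(b),M(b))\in S_0$. On $S_0$ we have $\tau<\tau_0$, so $a(b)\notin A$ by Step 2. The map $b\mapsto a(b)$ is the required one. □

*Proof of Corollary 1.* Put $\kappa=\kappa(G)$. Then $\pi_{\kappa-1}(G)$ is nontrivial. For $\kappa=4$, this is the classical fact that a nontrivial simply connected compact Lie group has $\pi_3\ne0$. So there is a nontrivial principal $G$-bundle $B$ over $S^\kappa$. An equivariant map $B\to V\setminus\Sigma$, followed by the selector, would trivialize it. Apply (1). □

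*Proof of Corollary 2.* Let $k=m(1+\dim G)$, and take a subgroup $\mathbb Z_p\le G$ of prime order $p>m$. The measures with at most $m$ atoms form a compact metrizable space. It is a finite union of $\sigma$-compact manifolds of dimension at most $k-1$, so its covering dimension is at most $k-1$. The group $\mathbb Z_p$ acts freely on it, because a fixed measure would have at least $p$ atoms.

Dold's theorem (1983) says that a $(k-1)$-connected free $\mathbb Z_p$-space has no equivariant map to a free paracompact $\mathbb Z_p$-space of dimension at most $k-1$. The join of $k+1$ copies of $\mathbb Z_p$ is a $(k-1)$-connected $k$-family. Apply (1) to the group $\mathbb Z_p$. □

### A.2 The square-root law and the sharp models

*Proof of Theorem 1.* Since $P$ is invariant, $|g|$ is invariant under conjugation. So $\omega$ is invariant, and it is also nonnegative and 2-Lipschitz. Part (i) is trivial if $\rho_k=0$. Otherwise fix $0<\rho<\rho_k$ and a $k$-family $B$ with no $\rho$-section.

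(i) Let $f$ be invariant and $L$-Lipschitz, and put $A=\{2\,\mathrm{err}_f+\omega\ge\rho\}$. Suppose $\varphi:B\to V\setminus A$ is equivariant, and set
$$U=\varphi^{-1}\{x:2|f(x)-x|+\omega(x)<\rho\}.$$
This open set meets every orbit: move $\varphi(b)$ to the point of its orbit nearest to $f(\varphi(b))$. If $b,gb\in U$ and $x=\varphi(b)$, then
$$|g|\le|gx-f(x)|+|f(x)-x|+\omega(x)<\rho .$$
So $U$ is a $\rho$-section, a contradiction.

By (1), $\mathbb E\,\mathrm{dist}(X,A)\le\Lambda\sqrt k$. Since $2\,\mathrm{err}_f+\omega$ is $(2L+4)$-Lipschitz, its mean is at least $\rho-(2L+4)\Lambda\sqrt k$. Let $\rho\uparrow\rho_k$.

(ii) The jump $J_C$ is invariant and upper semicontinuous, so $A=\{J_C+\omega\ge\rho\}$ is closed and invariant. Suppose $\varphi:B\to V\setminus A$ is equivariant. By compactness there is $\varepsilon>0$ with
$$\operatorname{diam}\{C(y):|y-x|<\varepsilon\}+2\varepsilon+\omega(x)<\rho\qquad(x\in\varphi(B)).$$
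Let $U=\{b:\mathrm{dist}(\varphi(b),C(V))<\varepsilon\}$. It is open and meets every orbit.

Suppose $x=\varphi(b)$ and $gx$ are at distance less than $\varepsilon$ from points $y$ and $y'$ of $C(V)$. Then $y=C(y)$ and $y'=C(g^{-1}y')$ are both values of $C$ at distance less than $\varepsilon$ from the input $x$. Hence $|g|\le|y-y'|+2\varepsilon+\omega(x)<\rho$, and $U$ is a $\rho$-section. This is again a contradiction.

So (1) applies to $A$. A point $y\in A$ with $|y-X|\le t$ has $J_C(y)\ge\rho-\omega(y)\ge\rho-\omega(X)-2t$. □

*Proof of Proposition 1.* For $|x|\le1$ and a template $z\in V$, give $G$ the Haar density proportional to $\exp(\beta\langle z,gx\rangle)$. Let $f_z(x)$ be the mean of $gx$, and let $v_z(x)$ be the trace of its covariance. Then $f_z$ is invariant and $\mathrm{err}_{f_z}^2\le v_z$. The derivative of $f_z$ in $x$ is $\mathbb E[g]+\beta\operatorname{Cov}(gx,g^\top z)$, of norm at most $1+\beta|z|$.

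The divergence of $f_z(x)$ in $z$ is $\beta v_z(x)$. For standard Gaussian $Z$, a familiar integration by parts (compare Eldan, 2018) gives
$$\beta\,\mathbb E\,v_Z(x)=\mathbb E\langle Z,f_Z(x)\rangle\le w .$$

Let $\hat X$ be the projection of $X/\sqrt N$ onto the unit ball. By Markov's inequality, some $z$ has $|z|\le2\sqrt N$ and $\mathbb E\,v_z(\hat X)\le2w/\beta$. The map $X\mapsto\sqrt Nf_z(\hat X)$ is then $(1+2\beta\sqrt N)$-Lipschitz, with mean error at most $\sqrt{2wN/\beta}+1$. Take $\beta=(L-1)/(2\sqrt N)$. □

*Proof of Theorem 3.* Regard $G$ as the unit scalars acting on $\mathbb R^N$ or $\mathbb C^{N/2}$, with the real or Hermitian inner product.

For invariant $f$, let $A=\{x:\langle x,f(x)\rangle=0\}$. Off $A$, the phase of $\langle x,f(x)\rangle$ is a pose selector. So $\mathrm{dist}(X,A)$ is stochastically at most $\chi_\kappa$, by Corollary 1. On $A$ we have $\mathrm{err}_f(x)\ge|x|$. Hence $\mathrm{err}_f(x)\ge|x|-(L+2)\,\mathrm{dist}(x,A)$ everywhere, and
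$$\eta(L)\ge\mathbb E\big(\sqrt N-(L+2)\chi_\kappa\big)_+-1\ge\mathbb E\big(\sqrt N-L\chi_\kappa\big)_+-2\sqrt2-1 .$$

For the upper bound with $L\ge1$, let $c(x)$ be the projection of $(L-1)x_1/\sqrt N$ onto the unit ball of scalars. Let $\hat x$ be the projection of $x$ onto the ball of radius $\sqrt N$. The map $f(x)=\overline{c(x)}\,\hat x$ is invariant and $L$-Lipschitz, and
$$\mathrm{err}_f(x)\le\big(\sqrt N-(L-1)|x_1|\big)_++|x-\hat x| .$$
Its mean error is at most $\mathbb E(\sqrt N-L\chi_\kappa)_++\sqrt2+1$. For $L<1$, the zero map satisfies the same bound. □

### A.3 Lower thresholds

We use one averaging device repeatedly. Let $U$ be an open subset of a metrizable $G$-space that meets every orbit. Take a continuous $\psi\ge0$ that is positive exactly on $U$. Let $\nu_b$ be the probability measure on $G$ with Haar density proportional to $g\mapsto\psi(gb)$. It depends continuously on $b$, and $\nu_{hb}$ is the image of $\nu_b$ under $g\mapsto gh^{-1}$.

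Call $g$ *active* at $b$ if $gb\in U$. If $U$ is a $\rho$-section, any two active elements satisfy $|g'g^{-1}|<\rho$.

**Lemma 1 (Fluctuations).** *If $X$ is standard Gaussian and $G$ has an $\varepsilon$-net of size $\mathcal N$ in the operator norm, then $\mathbb E\,\omega(X)\le2\varepsilon\sqrt N+2\sqrt{2\log\mathcal N}+2$.*

*Proof.* The function $x\mapsto|gx-x|$ is 2-Lipschitz and has second moment $|g|^2$. By the Gaussian Poincaré inequality, its mean is at least $|g|-2$. By Gaussian concentration, the largest shortfall below the mean over the net has expectation at most $2\sqrt{2\log\mathcal N}$. Moving $g$ to the net changes $|g|$ by at most $\varepsilon\sqrt N$, and changes $|gX-X|$ by at most $\varepsilon|X|$. □

**Lemma 2 (Involutions).** *Let $\iota\in G$ have order two. Let $\xi$ be a vector in a $k$-dimensional orthogonal representation, with $\iota\xi=-\xi$. There is a $k$-family such that, for every open $U$ meeting all orbits, some point has active elements $g,g'$ with $\langle g\xi,g'\xi\rangle\le0$.*

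*Proof.* Take $B=G\times_{\langle\iota\rangle}S^k$, where $\iota$ acts antipodally on $S^k\subset B$. The map $b\mapsto\int g\xi\,d\nu_b(g)$ is odd on $S^k$. By the Borsuk–Ulam theorem it vanishes at some $b$. There $\iint\langle g\xi,g'\xi\rangle\,d\nu_b\,d\nu_b=0$. □

*Proof of Theorem 2(i).* Take $\varepsilon=1/100$ in Lemma 1. In the five rows, $\log\mathcal N$ is at most $\log n$, $O(d^2)$, $n\log n$, $n\log n$, and $O(d^2)$. So $\mathbb E\,\omega\le0.1\sqrt N$ when $C$ is large.

We show below that $\rho_k\ge0.9\sqrt N$. Theorem 1 then gives $\eta(L)\ge0.4\sqrt N-(L+2)\sqrt k$. The conditions make $N/k$ as large as we wish, so the claim follows.

*Shifts.* Every $g\ne e$ has $|g|=\sqrt{2N}$. A $\sqrt{2N}$-section would meet each orbit exactly once, so its translates would partition $B$ into $n$ open sets. This is impossible for the connected $n$-fold cover of a circle.

*Rotations.* Let $\iota$ be diagonal, with $2\lfloor d/2\rfloor$ entries equal to $-1$ and any remaining entry equal to 1. Apply Lemma 2 to $\xi=(I-\iota)/2\in\mathbb R^{d\times d}$. As $d\times d$ matrices, the two active elements satisfy $\|g-g'\|_F^2\ge2|\xi|^2\ge d$. On $V$ this means $|g'g^{-1}|^2\ge nd=N$.

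*Point sets and graphs.* Let $\iota$ swap $\lfloor n/2\rfloor$ disjoint pairs. Let $\xi\in\mathbb R^n$ equal $(1,-1)$ on each pair and 0 on any remaining index. If $\langle g\xi,g'\xi\rangle\le0$, then $g^{-1}g'$ moves at least half of the support of $\xi$. So its conjugate $\pi=g'g^{-1}$ moves at least $(n-1)/2$ indices.

For point sets, $|\pi|^2\ge d(n-1)$. For graphs, $\pi$ fixes at most $n^2/8+n/2\le N/2$ unordered pairs, so $|\pi|^2\ge N$.

*Conjugation.* Here $G=U(d)/U(1)$ and $\pi_1(G)=\mathbb Z_d$. The class $g$ of a unitary $u$ has $|g|^2=2N(1-|\operatorname{tr}u|^2/d^2)$.

Attach a 3-cell to $S^2$ by a map of degree $d$. The $G$-bundle over $S^2$ whose clutching loop generates $\pi_1(G)$ extends over this cell. This gives a 3-family $B$. Suppose it has a $\sqrt N$-section.

Let $\Pi_g$ be the orthogonal projector onto the line $\mathbb Cu\subset\mathbb C^{d\times d}$. Active elements satisfy $\operatorname{tr}(\Pi_g\Pi_{g'})>1/2$. So the positive operator $\int\Pi_g\,d\nu_b$ has trace 1, and its square has trace above $1/2$. Its top eigenvalue therefore exceeds $1/2$ and is simple. The corresponding eigenline $\ell(b)$ is continuous in $b$, and $\ell(ub)=\ell(b)u^{-1}$.

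The pairs $(b,v)$ with $v$ a unit vector in $\ell(b)$ form a principal $U(d)$-bundle lifting $B$, under the action $u(b,v)=(ub,vu^{-1})$. Since this bundle extends over the 3-cell, its clutching class on $S^2$ is killed by $d$ in $\pi_1(U(d))=\mathbb Z$. That class is therefore zero. But it projects to a generator of $\mathbb Z_d$, a contradiction. □

### A.4 Upper thresholds

Let $\Phi$ be the standard normal distribution function. For permutations we hash items into small buckets and sort within each bucket.

Fix $u\in(0,1)$ and integers $b,\ell\ge1$ with $\ell2^b\le n$. Item $i$ has a key $y_i\in\mathbb R^{b+1}$ and a payload $v_i$ in the unit ball of $\mathbb R^p$. For $\sigma\in\{\pm1\}^b$, write $i\in\sigma$ if $\sigma_ty_{ti}>0$ for all $t\le b$. Call the bucket $\sigma$ *clean* if:

- it has at most $2\ell$ items;
- each of its items has $\min_{t\le b}|y_{ti}|\ge u/b$;
- the values $\Phi(y_{b+1,i})$ of its items are pairwise at least $u$ apart.

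**Lemma 3 (A stable sorter).** *There is a $C(\ell,u)\,b$-Lipschitz map $S$ from the $n$ items to $\mathbb R^{p\times n}$ that is invariant under reordering the items and $O(p)$-equivariant in the payloads. Its output consists of one $p\times\ell$ block of norm at most $\sqrt\ell$ for each bucket, followed by zero columns. The block of a clean bucket lists its payloads in increasing order of $y_{b+1,i}$, truncated or padded with zeros.*

*Proof.* Put $w_\sigma(y)=\min\{1,(b/u)\min_{t\le b}(\sigma_ty_t)_+\}$. Let $Z_\sigma$ be the matrix with columns
$$w_\sigma(y_i)\,\big(v_i,\ 1,\ \Phi(y_{b+1,i})/u\big).$$
Each item contributes to at most one $Z_\sigma$. So the tuple $(Z_\sigma)_\sigma$ is a $C(u)b$-Lipschitz function of the items.

Consider the matrices with at most $2\ell$ nonzero columns, each of the form $(v,1,t)$ with $|v|\le1$, whose values $t$ are pairwise at least 1 apart. On this set, let $D$ list the vectors $v$ in order of $t$, truncated or padded to length $\ell$. Two such matrices at distance less than $1/2$ have their nonzero columns in the same positions and in the same order. Since $|D|\le\sqrt\ell$, it follows that $D$ is $4\sqrt\ell$-Lipschitz.

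Extend $D$ by Kirszbraun's theorem, project its values onto the ball of radius $\sqrt\ell$, and average over $S_n\times O(p)$. These steps preserve its Lipschitz bound and its original values. Take the blocks $D(Z_\sigma)$. □

*Proof of Theorem 2(ii).*

*Shifts.* Apply Proposition 1 with $w\le\sqrt{2\log n}$.

*Rotations.* Let $Y$ be the first $d$ columns of $X$, with polar factor $Q\in O(d)$. Let $F$ be the projection of $KY/\sqrt d$ onto the operator-norm unit ball. Let $\hat X$ be the projection of $X$ onto the operator-norm ball of radius $3\sqrt n$. Then $f=F^\top\hat X$ is invariant and $(1+3K\sqrt{n/d})$-Lipschitz. Moreover,
$$|f-Q^\top X|\le3\sqrt{nj}+|X-\hat X|,$$
where $j$ counts the singular values of $Y$ below $\sqrt d/K$.

Since $\mathbb E\|X\|\le2\sqrt n$ and $\operatorname{Var}\|X\|\le1$, we have $\mathbb E|X-\hat X|\le\sqrt d$. The mean singular value distributions of $Y/\sqrt d$ converge to the quarter-circle law. Neither they nor their limit have an atom at zero, so $\sup_d\mathbb Ej/d\to0$ as $K\to\infty$. This settles $O(d)$.

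For $SO(d)$, correcting the determinant by one reflection adds at most $2\,\mathbb E\|X\|\le4\sqrt{N/d}$ to the mean error. This is at most $\delta\sqrt N/2$ when $d\ge64/\delta^2$. For smaller $d$, use Proposition 1 with $w\le\sqrt d\,\sup_{|x|\le1}\mathbb E|xX^\top|\le d$.

*Using the sorter.* Fix $\theta\in(0,1)$ and an integer $\ell_0\ge1/\theta$. Choose $b$ with $\ell=\lfloor n/2^b\rfloor\in[\ell_0,2\ell_0)$, and put $q=2^{-b}$. Suppose that as $n\to\infty$, uniformly in $\sigma$ and $i\ne j$, the keys satisfy

$$\begin{aligned}&\Pr(i\in\sigma)=(1+o(1))q,\qquad \Pr(i,j\in\sigma)\le(1+o(1))q^2,\\ &\Pr\big(i\in\sigma,\ \min\nolimits_{t\le b}|y_{ti}|<u/b\big)\le(u+o(1))q,\\ &\Pr\big(i,j\in\sigma,\ |\Phi(y_{b+1,i})-\Phi(y_{b+1,j})|<u\big)\le(8u+o(1))q^2 .\end{aligned}\tag{A.2}$$

The size of a bucket then has mean within $1+o(1)$ of $\ell$ and variance at most $\ell+1+o(1)$. Take $\ell_0$ large and then $u$ small, both depending only on $\theta$. By Chebyshev's inequality and a union bound, for large $n$ each bucket is clean and has at least $(1-\theta)\ell$ items with probability at least $1-\theta$.

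These good buckets reproduce at least $(1-3\theta)n$ payloads in expectation. The other blocks have expected total squared norm at most $\theta n$. Matching the remaining columns arbitrarily gives
$$\mathbb E\min_{\Pi\in S_n}\big|S-(v_1,\dots,v_n)\Pi\big|^2\le8\theta n. \tag{A.3}$$

*Point sets.* Use the first $b+1$ coordinates of $x_i$ as its key, and the projection of $x_i/\sqrt d$ onto the unit ball as its payload. Independence gives (A.2). By (A.3), $f=\sqrt d\,S$ has mean error at most $\sqrt{8\theta N}+\sqrt n$. Its Lipschitz constant is $O_\theta(\sqrt d\log n)$.

*Graphs.* View $X$ as a symmetric matrix with zero diagonal. The keys summarize the edge weights at each vertex, in the spirit of degree profiles (Ding et al., 2021). Put $b'=b+1$, and for $1\le t\le b'$ define
$$h_t(x)=\sqrt{2b'}\,\sin\big(2\pi b'\Phi(x)\big)\,\mathbf 1\{t-1\le b'\Phi(x)\le t\},\qquad y_{ti}=\frac1{\sqrt{n-1}}\sum_{j\ne i}h_t(X_{ij}).$$
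The key map is $O(b^{3/2})$-Lipschitz.

Each edge contributes a symmetric variable to just one coordinate. So the law of $y_i$ is invariant under sign changes of its coordinates, and this remains true if one edge is omitted. By the Berry–Esseen theorem, each coordinate is within Kolmogorov distance $O(\sqrt{b/n})$ of a standard normal. These facts give the two one-item bounds in (A.2).

For the two-item bounds, condition on $X_{ij}$. Then $y_i$ and $y_j$ are independent. Each is a sign-symmetric vector with one coordinate shifted by $O(\sqrt{b/n})$. Given the absolute values of the unshifted coordinates and the last coordinate, an item lies in $\sigma$ with probability at most $2q$. This improves to $q$ unless the affected coordinate is within the shift of zero, an event of probability $o(1)$. The two values of $\Phi$ are within $u$ of each other with probability at most $2u+o(1)$. This proves (A.2).

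Give vertex $i$ the payload $e_i\in\mathbb R^n$, and let $Q$ be the projection of $S$ onto the operator-norm unit ball. By the symmetries in Lemma 3, relabeling $X\mapsto\pi X\pi^\top$ sends $Q$ to $\pi Q$. Let $\hat X$ be the projection of $X$ onto the operator-norm ball of radius $3\sqrt n$. As for rotations, $\mathbb E|X-\hat X|=O(\sqrt n)$.

The off-diagonal part of $Q^\top\hat XQ$ is then invariant and $O_\theta(\sqrt n\log^{5/2}n)$-Lipschitz. Since $|Q-\Pi|\le|S-\Pi|$, (A.3) bounds its mean error by $6n\sqrt{8\theta}+O(\sqrt n)$.

In the last two cases, choose $\theta$ small in terms of $\delta$. □

### A.5 Gaussian point clouds

*Proof of Theorem 5.* Right multiplication by an orthogonal matrix is an isometry that commutes with $G$. So we may assume the columns are independent, the $i$th with law $N(0,s_i^2I_d)$. Write $X=(Y,W)$, where $Y$ consists of the first $m$ columns. Let $\sigma_m$ denote the $m$th largest singular value. Constants below depend only on $d$.

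**Upper bound.** Put $\sigma=\sigma_m(Y)$. When $\sigma>0$, write $Y=Q_0(Y^\top Y)^{1/2}$. Let $Q(Y)$ be the unique element of $G$ whose first $m$ columns are $Q_0$. Then $Q(gY)=gQ(Y)$.

The map $Y\mapsto(Y^\top Y)^{1/2}$ is $\sqrt2$-Lipschitz (Araki and Yamagami, 1981). Differentiating the polar decomposition therefore gives $\|DQ\|\le C/\sigma$. Let $\hat W$ be the projection of $W$ onto the Frobenius ball of radius $\beta\sigma$, and put
$$f(X)=(Q^\top Y,\ Q^\top\hat W).$$
The first block is $(Y^\top Y)^{1/2}$, padded by a zero row for $SO(d)$, and it is defined for all $Y$. The second block is locally $C(1+\beta)$-Lipschitz where $\sigma>0$, and it extends continuously by zero to $\sigma=0$. So $f$ is invariant and $C(1+\beta)$-Lipschitz. Its error is at most $|W|\,\mathbf 1\{\beta\sigma<|W|\}$.

Let $Y_0$ be $Y$ with its columns rescaled to unit variance. Then $\sigma\ge s\,\sigma_m(Y_0)$. Also $\sqrt m\,\sigma_m(Y_0)$ is at least the smallest distance from a column of $Y_0$ to the span of the others. Each such distance has the law of $\chi_\kappa$, because $\kappa=d-m+1$. Thus $\Pr(\sigma<t)\le C(t/s)^\kappa$. By the independence of $Y$ and $W$,
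$$\mathbb E\,\mathrm{err}_f\le C\min\{R,\ R^{1+\kappa}/(\beta s)^\kappa\}.$$
Take $\beta$ proportional to $L$.

**Lower bound, step 1: small error determines a pose.** Let $f$ be invariant and $L$-Lipschitz. Put $\Omega=\{2\,\mathrm{err}_f<\sigma_m\}$. The open set $U=\{x:2|f(x)-x|<\sigma_m(x)\}\subset\Omega$ meets every orbit in $\Omega$.

For $g\in G$ we have $|(g-I)x|\ge\|g-I\|\,\sigma_m(x)$. For $O(d)$ this is immediate. For $SO(d)$ it holds because the nonzero singular values of $g-I$ come in pairs. So any two elements active at $x\in\Omega$ are at operator distance less than 1.

The matrix $\int g\,d\nu_x(g)$ is therefore invertible, with positive determinant when $G=SO(d)$. The inverse of its polar factor is a continuous equivariant map $\Omega\to G$.

**Step 2: conditioning.** Let $E$ be the span of the first $m-1$ columns. Condition on these columns, and on the projections of all other columns onto $E$. Then $X=X_0+X'$, where $X_0$ is fixed and $X'$ has independent Gaussian columns in the $\kappa$-dimensional space $E^\perp$. Their standard deviations are $s_m,\dots,s_n$.

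The conditional law is $s$-Gaussian for the subgroup $H\le G$ that fixes $E$ pointwise. This subgroup is $O(1)$ or $SO(2)$. In both cases some $\kappa$-family for $H$ has no $H$-equivariant map to $G$:

- For $O(d)$, take the circle with the antipodal action. It is connected, while the reflection in $H$ swaps the components of $O(d)$.
- For $SO(d)$, take the Hopf bundle $S^3\to S^2$. A fiber is contractible in $S^3$. It would map to a full-turn loop $h\mapsto hg_0$, which is not contractible in $SO(d)$.

Let $A_1,A_2$ be closed $H$-invariant sets that cover the part of the conditional support outside $\Omega$. Step 1 and Theorem 4 give, for the conditional probability $P'$ and all $r_1,r_2>0$,
$$\frac{P'(N_{r_1}(A_1))}{F_\kappa(r_1/s)}+\frac{P'(N_{r_2}(A_2))}{F_\kappa(r_2/s)}\ge1. \tag{A.4}$$

We will take $A_1=\{\mathrm{err}_f\ge t\}$ with $t\asymp R$, and $r_1=t/(2L+2)$. Then $\mathrm{err}_f\ge t/2$ on $N_{r_1}(A_1)$. If the second term of (A.4) is at most $1/2$, the mean error is at least
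$$\frac t4\,F_\kappa\Big(\frac t{(2L+2)s}\Big)\ge cR\min\Big\{1,\frac R{Ls}\Big\}^\kappa. \tag{A.5}$$
Fix $K$ so that $F_\kappa(K/4)\ge1/2$ and $K^2\ge8d(d+1)$.

**Step 3: the case $R\ge Ks$.** Take $t=R/8$, $A_2=\{\sigma_m\le R/4\}$, and $r_2=R/4$. On $N_{r_2}(A_2)$, the least eigenvalue of $WW^\top$ is at most $R^2/4$. Since
$$\mathbb E|WW^\top-R^2I|^2=d(d+1)\sum_{i>m}s_i^4\le d(d+1)s^2R^2,$$
this event has probability at most $2d(d+1)/K^2\le1/4$. Average (A.4) over the conditioning. The second term is then at most $1/2$, and (A.5) follows.

**Step 4: the case $R<Ks$.** In a basis adapted to $E\oplus E^\perp$,
$$X=\begin{pmatrix}T_0&T_1\\0&X'\end{pmatrix}=\begin{pmatrix}T_0&0\\0&X'\end{pmatrix}\begin{pmatrix}I&T_0^{-1}T_1\\0&I\end{pmatrix}.$$
The blocks $T_0,T_1$ are fixed by the conditioning, and they are empty if $m=1$. With probability at least $1/2$, they satisfy $\|T_0^{-1}\|\le C/s$ and $\|T_1\|\le Cs$. On this event, the factorization gives $\sigma_m(X)\ge c_1\min\{s,|X'|\}$ throughout the conditional support.

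Put $\theta=\min\{1/K,1/30\}$. Take $r_2=\theta R\le s$ and $t=c_1r_2/2$. Let $A_2$ be the part of the conditional support where $|X'|\le r_2$. Then $A_1\cup A_2$ covers that support outside $\Omega$.

For weights $a_i\ge0$ summing to 1 and independent standard normals $z_i$,
$$\Pr\Big(\sum a_iz_i^2\le\varepsilon^2\Big)\le e^{1/2}\prod_i(1+a_i/\varepsilon^2)^{-1/2}\le e^{1/2}\varepsilon .$$
Apply this to the columns of $X'$ after the first, which are independent of the first. We obtain
$$P'(N_{r_2}(A_2))\le P'(|X'|\le2r_2)\le F_\kappa(2r_2/s)\cdot2e^{1/2}\theta\le\tfrac12F_\kappa(r_2/s),$$
using $F_\kappa(2x)\le4F_\kappa(x)$. So (A.5) holds conditionally on an event of probability at least $1/2$. This proves the lower bound. □
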